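\documentclass[12pt,draftclsnofoot]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Proof of the Feedback Capacity Formula for the $(1,\infty)$-RLL Input-Constrained Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The binary erasure channel with feedback is studied under the restriction that a one is never followed by a one at its input. For erasure probability $\epsilon<1$, Sabag, Permuter and Kashyap showed that the capacity is $C_\epsilon=\max_{0\le q\le\frac12}H_b(q)/(q+\frac{1}{1-\epsilon})$, where $H_b$ is the binary entropy, and that an explicit zero-error scheme of variable length attains it. We obtain both statements from one identity. Every output sequence is given a weight, and the negative logarithm of the weight of the first $n$ outputs is shown to equal $nC_\epsilon$, plus a bounded term, plus a sum of centered erasure indicators. This holds for every encoder and every message. The converse follows by counting the outputs of large weight. Achievability follows from a scheme in which the weight is the relative length of an interval that contains the message. The proof needs no dynamic program, stationary distribution or rounding analysis. It also gives the strong converse, even for an encoder that is told whether its current symbol will be erased.
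\end{abstract}

\section{Introduction}
Feedback leaves the capacity of a memoryless channel unchanged \cite{Shannon56}, but the argument for this fact breaks down once the input sequence is constrained. A basic example is the binary erasure channel (BEC) under the $(1,\infty)$-runlength limited (RLL) constraint, which forbids two ones in a row. Its feedback capacity was determined by Sabag, Permuter and Kashyap \cite{SPK}. They also gave a zero-error coding scheme, and showed that the capacity stays the same in a non-causal setting, where the encoder learns of each erasure just before it occurs.

Three routes to this result are known. The main one in \cite{SPK} starts from a multi-letter capacity formula, turns it into a dynamic program and solves the Bellman equation. The second, due to Sabag, Permuter and Pfister \cite{SPP}, evaluates single-letter upper and lower bounds on two auxiliary graphs, called $Q$-graphs. That evaluation is brief, but it rests on general theorems for finite-state channels; see \cite{Shemuel} for a related achievability proof and \cite{Survey} for a survey.

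The third route, which is the closest to ours, matches the rate of an explicit scheme with an upper bound for the non-causal setting. It appears already in \cite{SPK}, and Peled, Sabag and Permuter \cite{PSP} developed it for $(0,k)$-RLL constraints. Rameshwar and Kashyap \cite{RK} extended the scheme to $(d,\infty)$-RLL constraints. On this route the two bounds are separate calculations. The upper bound passes to a restricted class of encoders, then to a time-invariant Markov input, and then to its stationary distribution. The rate analysis needs the transmitted bits to have a prescribed Bernoulli law. With finitely many messages this is only approximately so, and the discrepancy is handled by correction terms, a second coding phase and a further limit.

Our contribution is to replace both calculations with a single identity, Lemma \ref{lem:identity}, whose proof is a check of two cases. Its content is that, with the right weights, the credit earned by a received one exceeds that of a received zero by exactly the value of the channel use lost after it. The frequency of ones therefore cancels, and no input distribution ever has to be computed, approximated or optimized. Beyond elementary probability, the only fact we use is the non-negativity of relative entropy.

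Several ingredients are borrowed. The parameter $p$ below, and the idea of alternating between two disjoint sets of messages that send a one, come from \cite{SPK}. These sets are placed at opposite ends of an interval in \cite{PSP}. Locating a message point by successive subdivision is the principle of arithmetic coding and of the schemes in \cite{Horstein,SF}. Our weight is a test distribution on the two-node $Q$-graph of \cite{SPP}, with the erasure probabilities factored out. Test distributions that equalize a divergence over constrained inputs were used by Thangaraj \cite{Thangaraj}, and the duality bound with feedback is developed in \cite{HSAP}. A trajectory-wise likelihood identity leading to a finite-blocklength converse appears in Varshney's work on the design of finite-state channels \cite{Varshney}. Finally, our counting step follows the pattern of Wolfowitz's strong converse \cite{Wolfowitz}, and our stopping-time step is the usual proof of Wald's identity.

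Section \ref{sec:def} fixes the model, and Section \ref{sec:main} lists the results. The identity is proved in Section \ref{sec:weight}. It is applied to the coding scheme in Section \ref{sec:scheme} and to the converse in Section \ref{sec:converse}. Section \ref{sec:concl} offers closing remarks.

\section{Notation and Problem Definition}\label{sec:def}
We write $Y^n=(Y_1,\dots,Y_n)$ for a random sequence and $y^n$ for one of its values. For $\alpha\in[0,1]$, put $\bar\alpha=1-\alpha$ and $H_b(\alpha)=-\alpha\log\alpha-\bar\alpha\log\bar\alpha$. Logarithms are to base $2$, and $|I|$ is the length of an interval $I$.

The message $M$ is uniform on $\{1,\dots,K\}$. The erasure indicators $\theta_1,\theta_2,\dots$ are i.i.d.\ $\mathrm{Ber}(\epsilon)$ and independent of $M$. On input $X_i\in\{0,1\}$, the channel outputs $Y_i=X_i$ if $\theta_i=0$, and $Y_i={?}$ if $\theta_i=1$. When $\epsilon=1$ the output is constant and all capacities are zero, so we assume from now on that $0\le\epsilon<1$.

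\begin{definition}
A \emph{feedback encoder} is a sequence of maps $X_i=f_i(M,Y^{i-1})$, and a \emph{non-causal encoder} is a sequence of maps $X_i=f_i(M,Y^{i-1},\theta_i)$. In both cases, $X_i=1$ must imply $X_{i+1}=0$, for every message and every history. An $(n,K)$ \emph{code} consists of an encoder and a decoder $\Psi:\{0,1,?\}^n\to\{1,\dots,K\}$. Its error probability is $P_e^{(n)}=\Pr(\Psi(Y^n)\ne M)$.
\end{definition}

A rate $R$ is \emph{achievable} if $P_e^{(n)}\to0$ along some sequence of $(n,\lceil2^{nR}\rceil)$ codes. The suprema of the achievable rates for the two kinds of encoder are denoted by $C^{\mathrm{fb}}_\epsilon$ and $C^{\mathrm{nc}}_\epsilon$. A feedback encoder is a non-causal encoder that ignores $\theta_i$, so $C^{\mathrm{fb}}_\epsilon\le C^{\mathrm{nc}}_\epsilon$.

As in \cite{SPK}, a \emph{zero-error scheme} has variable length. It uses a feedback encoder, and the decoder stops at an almost surely finite time $T$, determined by the outputs seen so far, and always declares the correct message. Its rate is $(\log K)/\mathbb E[T]$.

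\section{Main Results}\label{sec:main}
The first theorem is the main result of \cite{SPK}, together with a bound on the decoding time for each number of messages.

\begin{theorem}\label{thm:main}
For $0\le\epsilon<1$, the feedback capacity of the $(1,\infty)$-RLL input-constrained BEC is
\begin{equation}\label{eq:capacity}
C^{\mathrm{fb}}_\epsilon=C_\epsilon\triangleq\max_{0\le q\le\frac12}\frac{H_b(q)}{q+\frac1{1-\epsilon}}.
\end{equation}
Moreover, for every $K\ge2$, Algorithm \ref{alg:scheme} is a zero-error scheme with
\begin{equation}\label{eq:time}
\frac{\log K}{C_\epsilon}-1\le\mathbb E[T]\le\frac{\log K}{C_\epsilon}+\frac1{1-\epsilon}.
\end{equation}
In particular, its rate tends to $C_\epsilon$ as $K\to\infty$.
\end{theorem}

Algorithm \ref{alg:scheme} is a simplified form of the scheme in \cite{SPK}. Appendix \ref{app:original} shows that our analysis covers the original scheme as well. The second theorem contains \cite[Theorem 2]{SPK} and adds the strong converse.

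\begin{theorem}\label{thm:nc}
For $0\le\epsilon<1$, we have $C^{\mathrm{nc}}_\epsilon=C_\epsilon$. If $R>C_\epsilon$, then $P_e^{(n)}\to1$ along every sequence of $(n,\lceil2^{nR}\rceil)$ codes with feedback or non-causal encoders.
\end{theorem}

The maximum in \eqref{eq:capacity} enters the proofs only through the following description.

\begin{lemma}\label{lem:constant}
There is a unique $p\in(0,\frac12)$ with $p=\bar p^{\,1+\bar\epsilon}$, and it is the unique maximizer in \eqref{eq:capacity}. The number $a=-\log\bar p$ lies in $(0,1)$ and satisfies
\begin{equation}\label{eq:constants}
C_\epsilon=\bar\epsilon a,\qquad -\log p=a+C_\epsilon.
\end{equation}
\end{lemma}

The few lines of its proof are in Appendix \ref{app:constant}. The symbols $p$ and $a$ keep this meaning throughout.

\section{The Weight of an Output Sequence}\label{sec:weight}
Given $y^n\in\{0,1,?\}^n$, set $y_0=0$ and define
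\begin{equation}\label{eq:weight}
p_i=\begin{cases}p&\text{if }y_{i-1}\ne1,\\ 0&\text{if }y_{i-1}=1,\end{cases}
\qquad
w_i=\begin{cases}p_i&\text{if }y_i=1,\\ 1-p_i&\text{if }y_i=0,\\ 1&\text{if }y_i={?}.\end{cases}
\end{equation}
The \emph{weight} of $y^n$ is $W(y^n)=w_1w_2\cdots w_n$.

In this section the encoder is arbitrary, of either kind. Let $L_n=-\log W(Y^n)$, with $L_0=0$. Let $B_i$ be the indicator of the event $Y_i=1$, with $B_0=0$, and put
\begin{equation*}
D_i=(1-B_{i-1})(\epsilon-\theta_i).
\end{equation*}

\begin{lemma}\label{lem:identity}
For every encoder, message and erasure pattern,
\begin{equation}\label{eq:identity}
L_n=(n+B_n)\,C_\epsilon+a\sum_{i=1}^nD_i.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to sum over $i$ the relation
\begin{equation*}
-\log w_i=(1+B_i-B_{i-1})\,C_\epsilon+aD_i,
\end{equation*}
which we now verify. If $B_{i-1}=1$, the constraint forces $X_i=0$. Then $w_i=1$ and $B_i=D_i=0$, so both sides vanish. If $B_{i-1}=0$, then
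\begin{align*}
-\log w_i&\stackrel{(a)}{=}a(1-\theta_i)+B_iC_\epsilon\\
&\stackrel{(b)}{=}C_\epsilon+aD_i+B_iC_\epsilon,
\end{align*}
where $(a)$ holds because, by \eqref{eq:constants}, the outputs $?$, $0$ and $1$ give the values $0$, $a$ and $a+C_\epsilon$, respectively, and $(b)$ uses $1-\theta_i=\bar\epsilon+(\epsilon-\theta_i)$ and $a\bar\epsilon=C_\epsilon$.
\end{proof}

Thus $L_n$ grows at rate $C_\epsilon$ whatever the encoder does. We record this for a fixed time and for a stopping time.

\begin{lemma}\label{lem:growth}
For every encoder, every $n\ge1$ and every $\delta>0$,
\begin{equation}\label{eq:concentration}
\Pr\big(|L_n-nC_\epsilon|\ge n\delta\big)\le\frac{2}{\delta\sqrt n}.
\end{equation}
Also, for every $b>0$, the time $T_b=\min\{n:L_n\ge b\}$ satisfies
\begin{equation}\label{eq:hitting}
\frac b{C_\epsilon}-1\le\mathbb E[T_b]\le\frac b{C_\epsilon}+\frac1{\bar\epsilon}.
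\end{equation}
\end{lemma}

\begin{proof}
Both $Y^{i-1}$ and $D^{i-1}$ are functions of $(M,\theta^{i-1})$, which is independent of $\theta_i$. Hence
\begin{equation}\label{eq:centered}
\mathbb E[D_i\mid M,\theta^{i-1}]=0,
\end{equation}
and $\mathbb E[D_iD_j]=0$ for $j<i$. As $|D_i|\le1$, the sum in \eqref{eq:identity} has second moment at most $n$. Therefore $\mathbb E|L_n-nC_\epsilon|\le C_\epsilon+a\sqrt n\le2\sqrt n$, and Markov's inequality gives \eqref{eq:concentration}.

Next, let $\tau=\min(T_b,n)$. The event $\tau\ge i$ is determined by $Y^{i-1}$, so $\sum_{i=1}^{\tau}D_i$ has mean zero by \eqref{eq:centered}. Taking expectations in \eqref{eq:identity} at time $\tau$, we get
\begin{equation}\label{eq:wald}
C_\epsilon\,\mathbb E[\tau]=\mathbb E[L_\tau-B_\tau C_\epsilon].
\end{equation}
We have $L_{\tau-1}<b$, and the last symbol adds at most $a+B_\tau C_\epsilon$, so the right side is at most $b+a$. Letting $n\to\infty$ gives the upper bound in \eqref{eq:hitting}. In particular, $T_b$ is almost surely finite and $L_\tau$ increases to $L_{T_b}\ge b$. The lower bound now follows from \eqref{eq:wald} and $B_\tau\le1$.
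\end{proof}

\section{Capacity-Achieving Coding Scheme}\label{sec:scheme}
The messages are the integer points of $(0,K]$, and they are never moved. The encoder and the decoder use the outputs to maintain a common interval around $M$. All intervals have the form $(u,v]$, so an interval of length zero is empty, and one of length at most $1$ contains at most one integer. We take $K\ge2$.

\begin{algorithm}[h]
\caption{Encoding and Decoding}\label{alg:scheme}
\begin{algorithmic}
\State Set $I_0=(0,K]$.
\For{$i=1,2,\dots$}
\State Compute $p_i$ from \eqref{eq:weight}.
\State Cut a piece $J_i$ of length $p_i|I_{i-1}|$ from $I_{i-1}$: its left end for odd $i$, its right end for even $i$.
\State \emph{Encoder:} send $X_i=1$ if $M\in J_i$, and $X_i=0$ otherwise.
\State Set $I_i=J_i$ if $Y_i=1$; \ $I_i=I_{i-1}\setminus J_i$ if $Y_i=0$; \ $I_i=I_{i-1}$ if $Y_i={?}$.
\State \emph{Decoder:} if $|I_i|\le1$, set $T=i$, declare the integer in $I_i$ and stop.
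\EndFor
\end{algorithmic}
\end{algorithm}

For the analysis, we let the encoder continue by the same rule after time $T$.

\begin{lemma}\label{lem:scheme}
Algorithm \ref{alg:scheme} obeys the input constraint. For every $n$, we have $M\in I_n$ and $|I_n|=K\,W(Y^n)$.
\end{lemma}

\begin{proof}
For the constraint, it is enough that $J_i$ and $J_{i+1}$ are always disjoint. If $Y_i=1$, then $J_{i+1}$ is empty. If $Y_i=0$, then $J_{i+1}\subseteq I_{i-1}\setminus J_i$. If $Y_i={?}$, the two pieces lie at opposite ends of the same interval, and each takes a fraction at most $p<\frac12$ of it. The other two claims hold because each update retains $M$ and multiplies the length by $w_i$.
\end{proof}

\textbf{Rate Analysis:} By Lemma \ref{lem:scheme}, the decoder is correct whenever it stops. Since $|I_n|=K2^{-L_n}$, it stops at the first time that $L_n\ge\log K$. Hence \eqref{eq:time} is \eqref{eq:hitting} with $b=\log K$, and the second part of Theorem \ref{thm:main} is proved.

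To obtain an $(n,K)$ code, run the scheme for $n$ steps and guess arbitrarily if $T>n$. If $K\le2^{n(C_\epsilon-\delta)}$ for some $\delta>0$, then \eqref{eq:concentration} gives
\begin{equation*}
P_e^{(n)}\le\Pr(L_n<\log K)\le\frac2{\delta\sqrt n}.
\end{equation*}
Every rate below $C_\epsilon$ is therefore achievable, that is, $C^{\mathrm{fb}}_\epsilon\ge C_\epsilon$.

\section{Converse and Non-causal Capacity}\label{sec:converse}
Let $\delta>0$, and take any $(n,K)$ code with a non-causal encoder and $K\ge2^{n(C_\epsilon+2\delta)}$.

Fix an erasure pattern $\theta^n$. The weights of the sequences $y^n$ that have exactly this pattern sum to $1$. Indeed, summing over $y_n,y_{n-1},\dots,y_1$ in turn, an erased position contributes the factor $1$ and an unerased one contributes $p_i+(1-p_i)=1$. Consequently, at most $2^{n(C_\epsilon+\delta)}$ of these sequences have weight at least $2^{-n(C_\epsilon+\delta)}$. Let $\mathcal A(\theta^n)$ be the set of messages to which they are decoded. Then
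\begin{align*}
1-P_e^{(n)}&\stackrel{(a)}{\le}\Pr\big(M\in\mathcal A(\theta^n)\big)+\Pr\big(L_n>n(C_\epsilon+\delta)\big)\\
&\stackrel{(b)}{\le}\frac{2^{n(C_\epsilon+\delta)}}{K}+\frac2{\delta\sqrt n}\\
&\le2^{-n\delta}+\frac2{\delta\sqrt n},
\end{align*}
where $(a)$ holds because $L_n\le n(C_\epsilon+\delta)$ implies $\Psi(Y^n)\in\mathcal A(\theta^n)$, and $(b)$ uses \eqref{eq:concentration} and the fact that $M$ is uniform and independent of $\theta^n$.

So $P_e^{(n)}\to1$ at every rate above $C_\epsilon$. Together with Section \ref{sec:scheme}, this yields
\begin{equation*}
C_\epsilon\le C^{\mathrm{fb}}_\epsilon\le C^{\mathrm{nc}}_\epsilon\le C_\epsilon,
\end{equation*}
which completes the proofs of Theorems \ref{thm:main} and \ref{thm:nc}. \hfill$\square$

\section{Conclusions}\label{sec:concl}
Under any encoder that obeys the $(1,\infty)$-RLL constraint, the first $n$ outputs have weight $2^{-nC_\epsilon+o(n)}$ with high probability. The weights for a given erasure pattern sum to one, which bounds the number of messages. They can also be realized as relative lengths of intervals, which attains the bound.

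The argument shows why knowing the current erasure does not help: the factor $1-B_{i-1}$ in $D_i$ is fixed before $\theta_i$ is revealed. If the encoder sees further ahead, \eqref{eq:centered} may fail, and we make no claim for that model.

\appendices
\section{Proof of Lemma \ref{lem:constant}}\label{app:constant}
The function $q-\bar q^{\,1+\bar\epsilon}$ is continuous and strictly increasing. It is negative at $q=0$ and positive at $q=\frac12$, so it has a unique root $p\in(0,\frac12)$. Then $0<a<1$ and $-\log p=(1+\bar\epsilon)a$. By the non-negativity of relative entropy, every $q\in[0,1]$ satisfies
\begin{equation*}
H_b(q)\le-q\log p-\bar q\log\bar p=\bar\epsilon a\Big(q+\frac1{\bar\epsilon}\Big),
\end{equation*}
with equality exactly when $q=p$. Hence $p$ is the unique maximizer and $C_\epsilon=\bar\epsilon a$, which gives \eqref{eq:constants}. \hfill$\square$

\section{Rate Analysis of the Original Scheme}\label{app:original}
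Nothing above depends on this appendix. We include it because the theorem in \cite{SPK} names a particular scheme, given there in Algorithms 1 and 2 and completed in Appendix C (numbered as in the arXiv version).

In its first phase, the $N$ surviving messages are placed at the points $k/N$ of $[0,1)$. Those in $[1-p,1)$ send a one, and on each erasure this interval is swapped with the disjoint interval $[1-2p,1-p)$. Once a bit is received, the inconsistent messages are discarded, a zero is inserted if the bit was a one, and the procedure restarts with the survivors evenly spaced. When at most $2^\lambda$ messages remain, a second phase sends the $\lambda$ bits of the index of $M$ among them. Each bit is followed by a zero, and the pair is repeated until the bit arrives.

Continued indefinitely, the first phase is a feedback encoder, so Lemma \ref{lem:growth} applies to it. Let $N_i$ be the number of survivors at time $i$. If $w_i=1$, then $N_i=N_{i-1}$. Otherwise $w_i\in\{p,\bar p\}$, and $N_i\le w_iN_{i-1}+1$ because the number of points that send a one is within $1$ of $pN_{i-1}$. In the latter case $w_i\le\bar p$, so in both cases
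\begin{equation*}
N_i-\frac1p\le w_i\Big(N_{i-1}-\frac1p\Big),\qquad\text{and hence}\qquad N_n\le K\,W(Y^n)+\frac1p.
\end{equation*}
Since $p=\bar p^{\,1+\bar\epsilon}\ge\bar p^{\,2}$, we have $p>\frac13$. Thus fewer than four messages survive at time $T_{\log K}$, and for any fixed integer $\lambda\ge2$ the first phase has ended by then. Allowing one zero between the phases, \eqref{eq:hitting} bounds the expected total length by
\begin{equation*}
\frac{\log K}{C_\epsilon}+\frac1{\bar\epsilon}+1+\frac{2\lambda}{\bar\epsilon}.
\end{equation*}
The original scheme therefore achieves $C_\epsilon$ as $K\to\infty$, already with $\lambda=2$.

\end{document}
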